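# Vicious Walkers with Free Ends on a Curved Boundary and the Szegő Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lock step vicious walkers are studied in a region of the space-time plane which they may enter and leave freely. The region is a lattice polygon with no angle $5\pi/3$. For the uniform measure on polygons of bounded perimeter approximating a Jordan domain, we prove that the end points obey the central limit theorem of the circular orthogonal ensemble, transported to the boundary by the conformal map. For any bounded simply connected domain, and any boundary weights bounded away from $0$ and $\infty$, the interior elements of the quaternion determinant are asymptotically the Szegő and Garabedian kernels, up to a holomorphic gauge factor. This gives the method of images for triangular gaps of side two, and the Neumann free field for the height. Both consequences persist when walkers can be created and destroyed anywhere outside the region, where no Pfaffian formula is available.

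## 1 Introduction

Since Fisher's work [1], vicious walkers have served as lattice models of random matrix spectra. Nagao and Forrester [2] took $N$ lock step walkers from neighbouring sites and left their positions after $M$ steps free. The end points then form a discrete $\beta=1$ ensemble. They expressed its correlations as quaternion determinants of Hahn polynomials, recovered the Gaussian orthogonal ensemble for $M\to\infty$, and asked about other scaling limits. When $M$ and $N$ are comparable, the walkers form a rhombus tiling with a free boundary.

The orthogonal ensemble arises in [2] from a Vandermonde product, which exists because all walkers stop at the same time. The later asymptotic results known to us also concern straight boundaries. They include discrete ensembles on a line [3,4] and the limit shape of symmetric tilings [5]. Ciucu and Krattenthaler [6] found that a triangular gap is attracted to a straight free boundary as a charge is to a conductor, and Ciucu [7] conjectured such a description for general shapes. Starting from the Pfaffian formula of [8], Berestycki, Lis and Qian [9] obtained the Neumann free field on the square lattice half plane with a constant boundary weight. A related model, folded along a line, is treated in [10].

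Our purpose is to show that the $\beta=1$ fluctuations belong to free ends as such, and to find what replaces the Hahn polynomials when the boundary is curved.

Consider the triangular lattice of side $\delta$, with one family of lines horizontal. Upward triangles are black, with $q=1$, and downward triangles are white, with $q=-1$. Triangles and edges are identified with their centres. Let $D$ be a simple lattice polygon **with no interior angle $5\pi/3$**. Its boundary vertices, taken counterclockwise, are $a_1,\dots,a_L$. The edge $e_j=a_ja_{j+1}$ separates a triangle $v_j$ of $D$ from an outer triangle $v_j^*$. The angle condition says that the $v_j^*$ are distinct. We write $q_j=q(v_j)$.

A *free tiling* covers $D$ by non-overlapping rhombi, which may protrude across the boundary. Put $n_j=1$ if a rhombus covers $e_j$, and $n_j=0$ otherwise. The tiling has probability proportional to
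$$\prod_j y_j^{\,n_j},\qquad \Lambda^{-1}\le y_j\le\Lambda .\tag{1.1}$$
With time running upward, the uncovered horizontal edges are the positions of vicious walkers and the sloping rhombi are their steps. In contrast to [2], both ends of every walker are free, and so is the number of walkers. Inspection of the four kinds of boundary edge gives
$$X(\chi):=\sum_{\rm walkers}\big[\chi({\rm exit})-\chi({\rm entrance})\big]=\sum_j q_j\chi(e_j)n_j+{\rm const}.\tag{1.2}$$

Let $\Omega$ be a bounded simply connected domain, and let $\delta\to0$. We always assume that the polygons $D=D_\delta$ lie in a fixed disc, that they eventually contain each compact subset of $\Omega$, and that each point of $\partial\Omega$ is a limit of points of $\partial D_\delta$. The number $\Lambda$ is fixed, but the weights may depend on $j$ and $\delta$ in any way.

**Theorem 1.** *There is an absolute constant $\Lambda_0>1$ with the following property. Suppose that $\Lambda<\Lambda_0$, that $\Omega$ is a Jordan domain, and that $\partial D_\delta$ has bounded length and tends to $\partial\Omega$ in the Hausdorff distance. Then, for real $\chi\in C^2(\mathbb R^2)$, the variable $X(\chi)-\mathbb EX(\chi)$ converges in law to a centred Gaussian of variance*
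$$2\sum_{k\in\mathbb Z}|k|\,|\hat\chi_k|^2 .\tag{1.3}$$
*Here $\hat\chi_k$ are the Fourier coefficients of $\chi|_{\partial\Omega}$, pulled back by a conformal map of the unit disc onto $\Omega$.*

The limiting variance in the circular $\beta$ ensemble is $(2/\beta)\sum|k||\hat\chi_k|^2$ [11], so (1.3) is the case $\beta=1$.

The correlations of rhombi are Pfaffians, or equivalently quaternion determinants, of an antisymmetric kernel $G$ defined in §2. For an edge $e$ between a black $b$ and a white $w$, let $t_e$ be the unit complex number along $e$ with $b$ on its left. Choose cube roots of unity $\eta_v$ such that $\eta_b\eta_w=t_e$ for every edge. The kernel $G^0$ of the whole plane is antisymmetric, vanishes between triangles of equal colour, and satisfies [12]
$$G^0(b,w)=\delta\,{\rm Re}\frac{\kappa\,\eta_b\eta_w}{b-w}+O\Big(\frac{\delta^2}{|b-w|^2}\Big),\qquad \kappa=\frac i\pi .\tag{1.4}$$
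For neighbours, $G^0(b,w)=1/3$. Let $\varphi$ map $\Omega$ conformally onto the upper half plane, and put
$$P_\Omega(z,z')=\frac{\kappa\sqrt{\varphi'(z)}\sqrt{\varphi'(z')}}{\varphi(z)-\varphi(z')},\qquad S_\Omega(z,z')=\frac{\sqrt{\varphi'(z)}\ \overline{\sqrt{\varphi'(z')}}}{\pi\big(\varphi(z)-\overline{\varphi(z')}\big)} .\tag{1.5}$$
These are constant multiples of the Garabedian and Szegő kernels [13].

**Theorem 2.** *For every $\Omega$ and $\Lambda$ there are holomorphic functions $\Theta=\Theta_\delta$ on $\Omega$, with $|\log|\Theta||\le C(\Lambda)$, such that*
$$G(b,w)-G^0(b,w)=\delta\,{\rm Re}\Big[\eta_b\eta_w\Big(\frac{\Theta(b)}{\Theta(w)}P_\Omega(b,w)-\frac{\kappa}{b-w}\Big)\Big]+o(\delta),\tag{1.6}$$
$$G(v,v')=\delta\,{\rm Re}\Big[\eta_v\bar\eta_{v'}\big(\Theta(v)\overline{\Theta(v')}\big)^{q}S_\Omega(v,v')\Big]+o(\delta)\quad\text{if } q(v)=q(v')=q .\tag{1.7}$$
*The errors are uniform on compact subsets of $\Omega\times\Omega$ and in the weights.*

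We state the consequences for a more general model. Let $\hat D\supset D$ be any finite set of triangles. Place non-overlapping rhombi in $\hat D$ so that all triangles of $D$ other than the $v_j$ are covered. Each uncovered triangle $v$ receives a weight $y(v)\in[\Lambda^{-1},\Lambda]$. Thus walkers may be created and destroyed throughout $\hat D\setminus D$, and no Pfaffian formula is available. The case $\hat D=D$ is (1.1), up to a change of $\Lambda$.

A *gap* of sign $q$ is made by deleting two triangles of colour $q$ which have a common neighbour. This is equivalent to deleting a triangle of side two. Let $m(z_1,\dots,z_n)$ be the ratio of the partition functions with and without gaps at $z_1,\dots,z_n$. The height $h$ increases along $t_e$ by $1/3-1_e$, where $1_e$ indicates that $e$ is covered, and is interpolated linearly.

**Theorem 3.** *The following hold in the general model, for every $\Omega$, $\Lambda$ and $\hat D_\delta$.*

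*(i) There are non-random $\Theta_\delta$, holomorphic and bounded as in Theorem 2, such that gaps of signs $q_i$ at distinct points $z_i\in\Omega$ satisfy*
$$m(z_1,\dots,z_n)\sim\prod_i\frac{\sqrt3\,\delta\,|\Theta_\delta(z_i)|^{2q_i}}{2\pi\, r_\Omega(z_i)}\ \prod_{i<j}\left|\frac{\varphi(z_i)-\varphi(z_j)}{\varphi(z_i)-\overline{\varphi(z_j)}}\right|^{2q_iq_j},\tag{1.8}$$
*where $r_\Omega=2\,{\rm Im}\,\varphi/|\varphi'|$ is the conformal radius.*

*(ii) For real $f\in C_c^\infty(\Omega)$ with $\int f=0$, the variable $\int(h-\mathbb Eh)f$ converges in law to a centred Gaussian of variance $\iint f(z)f(z')\mathcal N(z,z')$, where*
$$\mathcal N(z,z')=-\frac1{2\pi^2}\log\big|(\varphi(z)-\varphi(z'))(\varphi(z)-\overline{\varphi(z')})\big| .\tag{1.9}$$

In (1.8) the boundary acts as a conductor, and its microscopic structure survives only in the bounded harmonic potential $\log|\Theta|$. The half plane value $1/(4\pi r)$ found in [6], at distance $r$ from the boundary, has this form with $|\Theta|^{2q}=1/\sqrt3$.

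In §2 we derive a boundary value problem for $G$. In §3 we prove an energy inequality, uniform over all our polygons, for weights close to one. It plays the role of the summation by parts which converts the skew product of [2] into a symmetric one. Theorem 2 is proved in §4, and Theorems 1 and 3 in §5.

## 2 Quaternion Determinant

In §2 and §3 the lattice spacing is one. Let $K\psi(v)$ denote the sum of $\psi$ over the three neighbours of the triangle $v$.

If the angle at $a_j$ is $k\pi/3$, define signs by $\sigma_1=1$ and
$$\sigma_{j-1}\sigma_j=-1,\ \ q_j,\ \ 1,\ \ -q_j\qquad\text{for } k=1,2,3,4 .\tag{2.1}$$
Put $\zeta_j=\sigma_j$ for black $v_j$ and $\zeta_j=i\sigma_j$ for white $v_j$. Then (2.1) reads $\zeta_j=i^{k-3}\zeta_{j-1}$. Since $\sum(3-k)=6$, we have $\sigma_{j+L}=-\sigma_j$. We extend functions $u_j$ on the boundary vertices by the same rule, $u_{j+L}=-u_j$.

We use the row of triangles of [8,9]. Define an antisymmetric matrix, indexed by the triangles of $D$ and the vertices $a_j$, by
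$$A(w,b)=1\ \ (w,b\text{ adjacent}),\qquad A(v_j,a_{j+1})=-A(v_j,a_j)=\sigma_jy_j,\qquad A(a_{j+1},a_j)=1 .\tag{2.2}$$
The index $a_{L+1}$ means $a_1$ with a change of sign, and the entries of a double edge are added.

Each free tiling corresponds to exactly two perfect matchings of this planar graph. Indeed, if $n_j=1$, then $v_j$ is matched with $a_j$ or $a_{j+1}$, and the remaining $a$'s are matched in consecutive pairs. One choice forces all the others. The choices close up around the boundary because $L$ and $\sum n_j$ both have the parity of the number of triangles.

The product of the signs of $A$, taken counterclockwise around any bounded face, is $-1$. This is immediate for the hexagons and for the faces $a_ja_{j+1}v_j$. For the remaining face at $a_j$ it is (2.1). Hence Kasteleyn's theorem and its local form [14] apply. With $G=A^{-1}$, the probability of the rhombi $b_1w_1,\dots,b_nw_n$ is the Pfaffian of $G$ on the ordered set $(b_1,w_1,\dots,b_n,w_n)$.

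Gaps are treated in the same way. Let $v',v''$ be neighbours of $v$, with $v''$ following $v'$ counterclockwise. An added edge with $A(v',v'')>0$ preserves the sign condition. Taking the coefficient of the added weights gives
$$m={\rm Pf}\,G\big|_{(v_1'',v_1',\dots,v_n'',v_n')}\tag{2.3}$$
for interior gaps whose added edges do not cross.

Now let $A$ act on a vector with values $\psi$ on the triangles and $u$ on the boundary vertices. Consider the relations
$$\psi(v_j)=\sigma_jy_j^{-1}(u_j+u_{j+1}),\qquad \psi(v_j^*)=q_j\sigma_jy_j(u_j-u_{j+1}).\tag{2.4}$$
We use the second as the definition of $\psi(v_j^*)$, and put $d_j=\sigma_jy_j\psi(v_j)-u_j-u_{j+1}$. The rows of $A$ then give
$$-q(v)K\psi(v)\ \text{ at }v,\qquad d_j-d_{j-1}\ \text{ at }a_j .\tag{2.5}$$
A constant antiperiodic sequence is zero. Therefore the column $G(\cdot,v_0)$, with source at a triangle $v_0$, satisfies both relations (2.4), and $K\psi=-q(v_0)\delta_{v_0}$ in $D$.

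## 3 Quadratic Identities

### 3.1 The Energy Inequality

Let $\psi$ be any real function on $D\cup\{v_j^*\}$. At an interior vertex $a$, list its six surrounding values counterclockwise as $x_i$, $i\in\mathbb Z_6$. At a boundary vertex $a_j$, list them as
$$x_0=\psi(v_j^*),\quad x_1=\psi(v_j),\ \dots,\ x_k=\psi(v_{j-1}),\quad x_{k+1}=\psi(v_{j-1}^*).$$
Write $|x|^2=\sum x_i^2$. When their terms are defined, put $s=x_0+x_2+x_4$ and $s'=x_1+x_3+x_5$. Define
$$Q(a)=\sum_i\Big[2x_{i-1}x_{i+1}+\tfrac12(x_{i-1}^2+x_{i+1}^2)\Big],\tag{3.1}$$
$$B(a)=\sum_iq^{(i)}\Big[x_{i-1}x_{i+2}+\tfrac12(x_{i-1}x_i+x_{i+1}x_{i+2})+x_ix_{i+1}\Big],\tag{3.2}$$
where $q^{(i)}$ is the colour of the $i$-th triangle. At a boundary vertex the ranges are $1\le i\le k$ in (3.1) and $1\le i\le k-1$ in (3.2).

At an interior vertex, $Q=s^2+s'^2$ and $B=0$ identically. The terms of (3.1) belonging to the three corners of a triangle $v$ add up to $K\psi(v)^2$. Hence
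$$\sum_{\partial D}Q+\sum_{\rm int}(s^2+s'^2)=\sum_{v\in D}K\psi(v)^2 .\tag{3.3}$$
This is the commutation of the triangle operators of Dynnikov and Novikov [15], with its boundary terms retained.

The bracket in (3.2) belongs to an interior edge, and equals
$$(x_{i-1}+\tfrac12x_{i+1})(x_{i+2}+\tfrac12x_i)+\tfrac34x_ix_{i+1}.$$
Suppose that $K\psi=0$ at the two triangles of this edge. Seen from its other end, both linear factors change sign, and so does $q^{(i)}$. The two contributions therefore cancel. If $K\psi=\pm1$ at one of the triangles, one linear factor is left over. Thus
$$\sum_{\partial D}B=0\quad\text{if }K\psi=0,\qquad\Big|\sum_{\partial D}B\Big|\le C\psi_*\quad\text{if }K\psi=\pm\delta_{v_0}.\tag{3.4}$$
Here $\psi_*$ is the maximum of $|\psi(v)|$ over $q(v)=q(v_0)$, $|v-v_0|\le1$.

**Lemma 1.** *There are absolute constants $\Lambda_0>1$ and $c,C>0$ such that, for $\Lambda\le\Lambda_0$ and all real $\psi,u$,*
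$$\sum_{\partial D}(Q+B)\ge c\sum_{\partial D}(u^2+|x|^2)-C\sum_j\epsilon_j^2,\tag{3.5}$$
*where $\epsilon_j$ is the sum of the absolute errors in the two relations (2.4).*

*Proof.* First suppose that (2.4) holds exactly, with all weights one. Write $u=u_j$ and $u_\pm=u_{j\pm1}$. An overall sign is immaterial, so take $\sigma_j=1$. Changing the colour of $v_j$ reverses the even $x_i$ and all $q^{(i)}$, which preserves $Q$ and $B$. So take $v_j$ black. Then $x_0=u-u_+$ and $x_1=u+u_+$.

Put $p=u_++u_-$ and $r=u_+-u_-$. Substitution in (3.1) and (3.2) gives the following table.

| $k$ | $x_k$ | $x_{k+1}$ | $Q+B+u_+^2+u_-^2-2u^2$ |
|---|---|---|---|
| 1 | $-u-u_-$ | $u-u_-$ | $12u^2+\frac14r^2$, with $p=-2u$ |
| 2 | $u+u_-$ | $u-u_-$ | $7u^2+\frac14p^2+\frac54r^2$ |
| 3 | $u+u_-$ | $u_--u$ | $5u^2+2up+\frac34p^2+\frac14r^2+\frac12rs+s^2$ |
| 4 | $-u-u_-$ | $u_--u$ | $2u^2+\frac12(p^2+r^2)+s^2+s'^2+\frac14(s-s')(3p-2u)-\frac14(s+s')r$ |

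The first three forms are visibly positive definite. With $\tau=s-s'$ and $\tau'=s+s'$, the fourth equals
$$u^2+(u-\tfrac14\tau)^2+\tfrac12(p+\tfrac34\tau)^2+\tfrac5{32}\tau^2+\tfrac12(r-\tfrac14\tau')^2+\tfrac{15}{32}\tau'^2 .$$
In each row the displayed variables determine $u$, $u_\pm$ and all the $x_i$.

A quadratic form which is positive definite on a subspace becomes positive definite everywhere after adding a large multiple of the squares of the defining equations. Apply this at each vertex and sum. The terms $u_+^2+u_-^2-2u^2$ cancel, and (3.5) follows for unit weights.

Other weights change $\epsilon_j$ by at most $C(\Lambda-1)(|u_j|+|u_{j+1}|)$. This is absorbed when $\Lambda_0$ is close to one. ∎

Until §4.2 we assume $\Lambda\le\Lambda_0$. Define the energy
$$\mathcal E=\sum_{\partial D}(u^2+|x|^2)+\sum_{\rm int}(s^2+s'^2).$$
Equations (3.3)–(3.5) show that
$$\mathcal E\le C\sum_j\epsilon_j^2\qquad\text{if }K\psi=0\text{ in }D.\tag{3.6}$$

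### 3.2 Estimates in the Interior

Suppose that $K\psi=0$ in a disc of large radius $2R$. Multiply $\psi$ by a cutoff, apply $K$, and invert $K$ by (1.4). In the concentric disc of radius $R$ this gives the Cauchy formula
$$\psi(v)={\rm Re}\big(\eta_vF_{q(v)}(v)\big)+O(R^{-2}\|\psi\|),\qquad |F_\pm|\le CR^{-1}\|\psi\| .\tag{3.7}$$
The functions $F_\pm$ are holomorphic, and $\|\psi\|$ is the $\ell^2$ norm on the annulus between the two circles.

To control $\psi$ by the energy without any regularity of the boundary, we apply a Cauchy formula to a square. Let $\rho(a)$ be the maximum of $|K\psi|$ over the triangles of $D$ at $a$. Put
$$\mu(a)=s^2+s'^2+\rho^2+\rho|x|\ \ \text{in the interior},\qquad\mu(a)=|x|^2+\rho^2\ \ \text{on }\partial D .$$

**Lemma 2.** *For every triangle $v$ of $D$,*
$$\psi(v)^2\le C\sum_a\frac{\mu(a)}{1+|a-v|}.\tag{3.8}$$

*Proof.* We treat the black values; the white ones are symmetric. For white $w\in D$, put $F(w)=\frac23\sum_{b\sim w}\bar\eta_b\psi(b)$, and put $F=0$ outside $D$. For $b\sim w\in D$ we then have $\psi(b)={\rm Re}(\eta_bF(w))+\frac13K\psi(w)$.

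Let $w_l$, $l=0,1,2$, be the white triangles at an interior vertex $a$, and let $b_l$ be opposite to $w_l$. The numbers $\bar\eta_{b_l}$ are proportional to $w_l-a$. Write $s$ for the black sum at $a$, and $F_a=\frac23\sum_l\bar\eta_{b_l}\psi(b_l)$. Then
$$F(w_l)=F_a-\tfrac23\bar\eta_{b_l}\big(s-K\psi(w_l)\big).$$
Since $\sum_l\bar\eta_{b_l}=\sum_l\bar\eta_{b_l}^2=0$, the terms $F_a^2$ and $F_as$ drop out of $\sum_l\bar\eta_{b_l}F(w_l)^2$. Hence
$$\Big|\sum_{w\ni a}(w-a)F(w)^2\Big|\le C\mu(a).\tag{3.9}$$
At a boundary vertex (3.9) holds term by term.

The operator acting on $F^2$ in (3.9) is, up to a gauge factor, the adjacency operator of the hexagonal lattice formed by the vertices and the white triangles. By (1.4), its inverse on finitely supported functions is $O(1/(1+|a-w|))$. This proves (3.8). ∎

Now let $\psi=G(\cdot,v_0)$, where $v_0$ is at distance at least $4R$ from $\partial D$ and $R$ is large. Take a smooth cutoff $\vartheta$ which is one within distance $R$ of $v_0$ and zero beyond $2R$. Put $\hat\psi=\psi-\vartheta G^0(\cdot,v_0)$.

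**Lemma 3.** *The quantities $\mathcal E$ and $\mu$ of $\hat\psi$ satisfy*
$$\mathcal E\le C(\psi_*+R^{-2}),\qquad \psi_*+\mathcal E+\sum_a\mu(a)\le C/R .\tag{3.10}$$

*Proof.* The function $K\hat\psi$ is $O(R^{-2})$ and is supported on $O(R^2)$ triangles. Near the boundary $\hat\psi=\psi$. Use (3.3) for $\hat\psi$ and (3.4) for $\psi$. Lemma 1 then gives the first inequality.

Let $Y$ be the sum of $\hat\psi^2$ within distance $3R$ of $v_0$. We have
$$\sum\mu\le C(\mathcal E+R^{-2}+R^{-1}Y^{1/2}),$$
and Lemma 2 gives $Y\le CR\sum\mu$. Thus $Y\le C(R\mathcal E+1)$.

On the colour of $v_0$ we have $\psi=\hat\psi$, and this part is annihilated by $K$. So (3.7) gives $\psi_*\le CR^{-1}Y^{1/2}$. It follows that $R\mathcal E\le C(R\mathcal E+1)^{1/2}$. Hence $R\mathcal E$ and $Y$ are bounded, which proves the second inequality. ∎

## 4 Continuous Limit

### 4.1 The Case of Weights Close to One

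It suffices to show that every sequence of polygons and weights has a subsequence along which (1.6) and (1.7) hold with a fixed $\Theta$.

Take $R$ proportional to $1/\delta$. Lemmas 2 and 3 bound the $\ell^2$ norm of $(G-G^0)(\cdot,v_0)$ on compact sets. By (3.7), $G-G^0=O(\delta)$ locally uniformly. Applying (3.7) in both variables and passing to a subsequence, we obtain
$$\delta^{-1}(G-G^0)(b,w)={\rm Re}\Big[\eta_b\eta_w\Big(P-\frac\kappa{b-w}\Big)+\eta_b\bar\eta_w\tilde P\Big]+o(1),$$
$$\delta^{-1}G(v,v')={\rm Re}\big[\eta_v\bar\eta_{v'}S_q+\eta_v\eta_{v'}\tilde S_q\big]+o(1).\tag{4.1}$$
The functions $P-\kappa/(z-z')$ and $\tilde S_\pm$ are holomorphic in $(z,z')$. The functions $\tilde P$ and $S_\pm$ are holomorphic in $(z,\bar z')$. Antisymmetry of $G$ gives
$$\tilde S_\pm(z,z)=0,\qquad S_\pm(z',z)=-\overline{S_\pm(z,z')}.\tag{4.2}$$

A real combination of columns, divided by $\delta$, has a limit of the form ${\rm Re}(\eta_vF_{q(v)})$. Combining sources near $z_0$, we obtain for every complex $c$
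$$\begin{aligned}&\text{white sources:}&F_+&=cP(z,z_0)+\bar c\tilde P(z,z_0),&F_-&=c\tilde S_-(z,z_0)+\bar cS_-(z,z_0),\\&\text{black sources:}&F_+&=c\tilde S_+(z,z_0)+\bar cS_+(z,z_0),&F_-&=-cP(z_0,z)-\bar c\,\overline{\tilde P(z_0,z)}.\end{aligned}\tag{4.3}$$

**The diagonal values do not vanish.** Suppose that $S_-(z_0,z_0)=0$, and take one white source $v_0\to z_0$. By (4.2), $\psi_*=o(\delta)$, so that $\mathcal E=o(\delta)$ by (3.10).

Let $\vartheta_1$ be a smooth cutoff which is zero within $5R/2$ lattice units of $v_0$ and one beyond $3R$. Multiply the sum in (3.9) by $(a-v_0)\vartheta_1(a)$, in lattice units, and sum over $a$. The result is $O(\mathcal E/\delta)=o(1)$.

On the other hand, we may sum by parts. The transposed operator annihilates $a-v_0$, so only the annulus contributes. The limit is a nonzero multiple of
$$\int F_+^2\,(z-z_0)\,\bar\partial\vartheta_1=\pi\kappa^2\eta_{v_0}^2\neq0 .$$
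This is a contradiction. With the colours exchanged the argument is the same, so $S_\pm(z_0,z_0)\ne0$.

**The boundary condition.** We use the primitive of a product, following Smirnov's idea for the Ising model [16] and its dimer version in [17]. Let $\psi$ be a real combination of finitely many columns as above. Let $H$ increase by $\psi(b)\psi(w)$ along $t_e$.

The circulation around a triangle $v$ is $\pm\psi(v)K\psi(v)$. By (2.4), the increment from $a_j$ to $a_{j+1}$ is $u_j^2-u_{j+1}^2$. Thus $H$ is single valued outside a connected compact set containing the sources, and we can normalize it by
$$H(a_j)=-u_j^2 .\tag{4.4}$$
In the interior, $2\delta^{-2}\psi(b)\psi(w)$ is asymptotic to ${\rm Re}(t_eF_+F_-)+{\rm Re}(\eta_b\bar\eta_wF_+\bar F_-)$. The phase $\eta_b\bar\eta_w$ has period three and mean zero along lattice lines. So the increments of $H/\delta$ converge to those of the harmonic function $H_*=\frac12{\rm Re}\int F_+F_-\,dz$.

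Let $z\in\Omega$ be at a small distance $d$ from $\partial\Omega$. Replace $H$ by zero on $\partial D$ and outside $D$. By (4.4) this adds at most $C\sum u_j^2=O(\delta)$ to its total variation.

Take a lattice rhombus about $z$ whose side is $l$ lattice units, with $l$ a large constant times $d/\delta$. The curve $\partial D$ meets at least $cl$ of its lines in one of the two side directions. Join any point to such a line, follow that line to a zero, and average over the points and lines. This shows that the mean of $|H|$ is at most $C/l$ times its variation in the rhombus.

Lemma 2 bounds this variation. By Lemma 3 the measures $\mu/\delta$, summed over the sources, have a finite subsequential limit $\nu$. It follows that $H/\delta$ itself converges along a subsequence. The mean value property then gives
$$|H_*(z)|\le C\int\min\Big(1,\frac d{|z-z'|}\Big)\,d\nu(z').\tag{4.5}$$

Hence $H_*$ is bounded near $\partial\Omega$, and tends to zero at every boundary point which is not an atom of $\nu$. By the theorems of Fatou and Riesz [18], a conformal map from the disc has radial limits almost everywhere, and they lie in a given countable set only on a null set. In the disc, $H_*$ therefore has radial limits zero almost everywhere. Being bounded, it extends across the circle by reflection.

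Transport $F_\pm$ and the kernels to the upper half plane, with a factor $(\varphi')^{-1/2}$, or its conjugate, for each variable. Then $F_+F_-\,dz$ is a rational differential which is regular and imaginary on the extended real line. If its poles $z_i$ in the upper half plane are simple, with residues $r_i$, then
$$F_+F_-=\sum_i\Big(\frac{r_i}{z-z_i}-\frac{\bar r_i}{z-\bar z_i}\Big).\tag{4.6}$$

**Solution for the kernels.** For white sources at $z_0$, the residue is $\kappa|c|^2S_-(z_0,z_0)$. The coefficients of $c^2$ and $\bar c^2$ in (4.6) give $P\tilde S_-=0$ and $\tilde PS_-=0$. Thus $\tilde S_-=\tilde P=0$. Black sources give $\tilde S_+=0$.

Next take white sources at $z_0$ and $z_1$, with coefficients $c_0$ and $c_1$. By (4.2), the coefficient of $c_0\bar c_1$ in (4.6) reads
$$P(z,z_0)S_-(z,z_1)=\kappa S_-(z_0,z_1)\Big(\frac1{z-z_0}-\frac1{z-\bar z_1}\Big).$$
In terms of the Hermitian kernel $W(z,z')=(z-\bar z')S_-(z,z')$, this is
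$$(z-z_0)P(z,z_0)\,W(z,z_1)=\kappa\,W(z_0,z_1).\tag{4.7}$$
A zero of $W(\cdot,z_1)$ would force it to vanish identically, whereas $W(z_1,z_1)\neq0$. Fix one $z_1$ and put $\Theta=1/W(\cdot,z_1)$. Then
$$P(z,z_0)=\frac{\kappa\,\Theta(z)}{\Theta(z_0)(z-z_0)} .$$
By (4.7), $\Theta(z)W(z,z')$ does not depend on $z$. Hermitian symmetry and a rescaling of $\Theta$ give $W(z,z')=\pm1/(\pi\Theta(z)\overline{\Theta(z')})$.

Finally take white sources at $z_0$ and black sources at $z_1$. The cross term of $F_+F_-$ is
$$-c_0c_1P(z,z_0)P(z_1,z)+\bar c_0\bar c_1S_+(z,z_1)S_-(z,z_0).$$
Its first part is rational and contains both poles. So (4.6) gives
$$S_+(z,z_1)S_-(z,z_0)=\frac{\overline{\Theta(z_1)/\Theta(z_0)}}{\pi^2(z-\bar z_0)(z-\bar z_1)} .$$
This determines $S_+$, with the same sign $\pm$.

By (2.3) and $\eta_{v''}=e^{2\pi i/3}\eta_{v'}$, one gap in $\Omega$ satisfies
$$\delta^{-1}m(z)\to{\rm Re}\big(e^{2\pi i/3}S_q(z,z)\big)=\pm\frac{\sqrt3\,|\Theta(z)|^{2q}}{2\pi r_\Omega(z)} .\tag{4.8}$$
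Since $m\ge0$, the sign is plus. Lemma 3 bounds this limit by $C/{\rm dist}(z,\partial\Omega)$ for both values of $q$. Koebe's theorem then gives $|\log|\Theta||\le C$. Theorem 2 is proved for $\Lambda\le\Lambda_0$.

### 4.2 The Case of General Weights

We first continue the gap correlations analytically in the weights, and then recover the kernel from them.

Replace $y_j$ by $y_j^t$, where $|{\rm Im}\,t|\log\Lambda<\pi/2$. Let $Z_t(V)$ be the partition function with a set $V$ of triangles deleted. It is a monomer-dimer partition function with activities $y(v)=\sum_{j:v_j=v}y_j^t$. We use the argument of Heilmann and Lieb [19]. If all activities have positive real part, the recursion
$$\frac{Z(V)}{Z(V\cup v)}=y(v)+\sum_{v'\sim v,\ v'\notin V}\frac{Z(V\cup v\cup v')}{Z(V\cup v)}$$
shows by induction that all these ratios have positive real part.

Give the remaining triangles a small positive activity, and let it tend to zero. By Hurwitz's theorem, either $Z_t(V)\equiv0$, or $\log(Z_t(V)/Z_t(\emptyset))$ is holomorphic in the strip with imaginary part at most $\pi|V|/2$ in modulus. Its derivative is then locally bounded, uniformly in $D$.

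Choose a subsequence along which §4.1 applies at $t=1/l$ for all large integers $l$. For any gaps tending to $z$, Vitali's theorem shows that $\log(m/\delta)$ converges for all $t$. The limit is holomorphic in $t$, and is determined by $z$ and $q$. The convergence is therefore locally uniform in $z$, and the limit is continuous in $z$.

Write the limit as $\log(\sqrt3/2\pi r_\Omega)+\theta_q$. The identity $\theta_++\theta_-=0$ and the mean value property of $\theta_+$ hold at $t=1/l$, hence for all $t$. Thus (4.8) holds at $t=1$ with some holomorphic $\Theta$. The derivative bound gives $|\log|\Theta||\le C(\Lambda)$.

For two gaps about triangles $v$ and $v_0$, put ${\bf f}=\delta^{-1}(G(\cdot,v_0''),G(\cdot,v_0'))$. Equation (2.3) says that
$$\Delta(v):=\det({\bf f}(v''),{\bf f}(v'))=\delta^{-2}\big[m(v)m(v_0)-m(v,v_0)\big],\tag{4.9}$$
where $m(v,v_0)=0$ if the deleted pairs overlap. Whenever (4.1) holds, a direct calculation gives
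$$\Delta\to\tfrac34(|S_q|^2-|\tilde S_q|^2)\ \ \text{for equal signs},\qquad\Delta\to\tfrac34(|\tilde P|^2-|P|^2)\ \ \text{for opposite signs}.\tag{4.10}$$

For small $t$ it follows that $m(v,v_0)/(m(v)m(v_0))$ tends to the pair factor in (1.8). Vitali's theorem extends this to $t=1$ at distinct points. For equal signs and merging points the ratio tends to zero at small $t$, and hence at $t=1$ by the derivative bound.

Let $P^\Theta$ and $S_q^\Theta$ denote the kernels in (1.6) and (1.7), including their factors of $\Theta$. We have shown that, at $t=1$,
$$\Delta\to\tfrac34|S_q^\Theta|^2\ \ \text{for equal signs},\qquad\Delta\to-\tfrac34|P^\Theta|^2\ \ \text{for opposite signs}.\tag{4.11}$$
The convergence is locally uniform, off the diagonal in the second case. Neither limit vanishes.

**Lemma 4.** *Let ${\bf f}_\delta$ be $\mathbb R^2$-valued functions on the triangles of one colour, with $K{\bf f}_\delta=0$ on each compact subset of a domain for small $\delta$. Suppose that their determinants $\Delta$ converge locally uniformly to a continuous function without zeros. Then $M_\delta{\bf f}_\delta$ is locally bounded for suitable $M_\delta\in SL_2(\mathbb R)$.*

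*Proof.* The values of ${\bf f}$ at the three neighbours of a triangle $v$ sum to zero and span the plane. Let $N_v$ be the Euclidean norm in which they all have length one. Measure the distance between two norms by $\sup|\log(N/N')|$.

At a vertex, let ${\bf f}_0,{\bf f}_1,{\bf f}_2$ be the three values, and let $v_0,v_1,v_2$ be the opposite triangles. The linear relation between three plane vectors is $\sum_l\Delta(v_l){\bf f}_l=0$. The ratios of its coefficients tend to one. Hence the distance between neighbouring norms tends to zero, locally uniformly.

Let $R(v)$ be the lattice distance from $v$ to the nearest triangle whose norm is at distance more than one from $N_v$. Then $R\to\infty$. We claim that $\delta R$ is bounded below on compact sets, and prove it by a rescaling of Zalcman's type [20].

Suppose that $\delta R(v)\to0$. Choose $l\to\infty$ with $l\delta R(v)\to0$. If some $v'$ within distance $lR(v)$ has $R(v')<R(v)/2$, move to $v'$, and repeat. This process stops after a total displacement $o(1/\delta)$. At the final point, $R(v')\ge R(v)/2$ within distance $lR(v)$.

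Apply a linear map which makes $N_v$ the standard norm, and rescale space by $R(v)$. Then ${\bf f}$ is bounded on bounded sets. By (3.7), a subsequence is asymptotic to ${\rm Re}(\eta F_1,\eta F_2)$, with $F_1$ and $F_2$ entire. The hypothesis on $\Delta$ makes ${\rm Im}(F_1\bar F_2)$ a nonzero constant. By Liouville's theorem $F_1/F_2$ is constant, and then so are $F_1$ and $F_2$. All norms within distance $R(v)$ therefore approach $N_v$, contrary to the definition of $R(v)$.

The claim shows that the norms stay at bounded distance from each other on compact sets. Choose $M_\delta$ to make one of them a multiple of the standard norm. This multiple is controlled by $\Delta$. ∎

Apply the lemma to ${\bf f}$ in (4.9), with $v_0\to z_0$, on each colour separately.

On the colour of the sources, ${\bf f}(v_0'')=(0,m/\delta)$ and ${\bf f}(v_0')=(-m/\delta,0)$. By (4.8), $M_\delta$ is bounded.

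On the other colour, use the domain $\Omega\setminus\{z_0\}$. Sum $K(M_\delta{\bf f})$ against $\eta$ times a smooth cutoff equal to one near $z_0$. Since $K\eta=0$, summation by parts leaves only an annulus and gives $O(1)$. The same sum equals $\pm M_\delta(\eta_{v_0''},\eta_{v_0'})$. Taking real and imaginary parts shows that $M_\delta$ is bounded here too.

As $\det M_\delta=1$, the inverses are bounded as well. Thus $G=O(\delta)$ locally uniformly, off the diagonal when the colours differ. Formula (3.7) extends the bound for $G-G^0$ to the diagonal, and (4.1) holds along a subsequence.

Compare (4.10) with (4.11) for fixed $z_0$. The holomorphic function $\beta=\tilde S_q/S_q^\Theta$ satisfies
$$1+|\beta|^2=|S_q/S_q^\Theta|^2 .$$
The logarithm of the right side is harmonic. That of the left side has Laplacian $4|\beta'|^2/(1+|\beta|^2)^2$. Hence $\beta$ is constant, and it is zero by (4.2). Then $S_q/S_q^\Theta$ is constant, and it is one by (4.2) and (4.8).

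The same argument applies to $\tilde P/P^\Theta$ and $P/P^\Theta$, whose values at the pole are zero and one. This completes the proof of Theorem 2.

## 5 Correlations and Fluctuations

### 5.1 The End Points

We prove Theorem 1. Its hypotheses give $L=O(1/\delta)$. Since $\sum q_jn_j$ is not random,
$${\rm Var}\,X(\chi)=-\tfrac12\sum_{j,k}q_jq_k\big(\chi(e_j)-\chi(e_k)\big)^2{\rm Cov}(n_j,n_k).\tag{5.1}$$
Theorem 2 does not apply on the boundary, so we shall turn (5.1) into a sum over the interior.

Let $\Gamma$ be the matrix $G$ with $\frac14{\rm sgn}(j-k)$ added to its entry $(a_j,a_k)$. By (2.5), the column of $G$ with source $a_k$ has $d_j=\frac12$ for $k\le j<k+L$. So the corresponding column of $\Gamma$, with unchanged outer values, satisfies $K\psi=0$, and satisfies (2.4) except for bounded errors on the two edges at $a_k$.

For disjoint edges $e_j$ and $e_k$, we may therefore replace $\sigma_jy_jv_j$ by $a_j+a_{j+1}$ in the Pfaffian formula, and likewise for $k$. Writing $\Gamma_{jk}=\Gamma(a_j,a_k)$, we find
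$${\rm Cov}(n_j,n_k)=-4\big(\Gamma_{jk}\Gamma_{j+1,k+1}-\Gamma_{j,k+1}\Gamma_{j+1,k}\big).\tag{5.2}$$

Let $U$ be the matrix with columns $u^v=(G(a_j,v))_j$, where $v$ runs over the triangles. Apply (3.6) and Lemma 2 to an arbitrary combination of the boundary columns of $\Gamma$. This shows that $(\Gamma_{jk})$ is bounded on $\ell^2$. By transposition it also gives the first of the bounds
$$\|U1_V\|^2\le C|V|^{1/2},\qquad\|u^v\|^2\le\frac C{1+{\rm dist}(v,\partial D)} .\tag{5.3}$$
Here $V$ is any set of triangles, and the distance is in lattice units. The second bound follows from Lemma 3, or from the first when the distance is bounded.

Let $T$ send $(\psi|_D,u)$ to $(-qK\psi,d)$. By (2.5), $T$ is invertible. The block of $T^{-1}$ from the triangles to $u$ is $U$. Its block from $d$ to $u$ is bounded, by (3.6). Both $T$ and $T\Gamma$ have bounded entries and bounded range, so their commutators with $\chi$ are $O(\delta)$. Consider the boundary block $\Xi$ of
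$$[\chi,\Gamma]=T^{-1}\big([T,\chi]\Gamma+[\chi,T\Gamma]\big).$$
Every term in which a commutator has a boundary index has Hilbert–Schmidt norm $O(\delta L^{1/2})$. Put $\chi_e=\chi(b)-\chi(w)$ for each interior edge $e=bw$. In the Hilbert–Schmidt norm we then have
$$\Xi=-\sum_e\chi_e\,(u^b\otimes u^w+u^w\otimes u^b)+O(\delta^{1/2}).\tag{5.4}$$

There are $O(Ll)$ edges at lattice distance between $l$ and $2l$ from $\partial D$. Use the operator norm for one factor $U$ and the Hilbert–Schmidt norm for the other. By (5.3), these edges contribute at most
$$C\delta\,(Ll)^{1/4}L^{1/2}\le C(\delta l)^{1/4}.$$
Summing over dyadic $l$, we see that $\|\Xi\|_{HS}$ is bounded. Moreover, let $\vartheta$ be a continuous cutoff, compactly supported in $\Omega$ and equal to one at distance more than $\varepsilon$ from $\partial\Omega$. Inserting $\vartheta(e)$ in (5.4) changes the sum by $O(\varepsilon^{1/4})$ for small $\delta$.

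Define the skew product
$$J(u,u')=\sum_jq_j(u_ju'_{j+1}-u_{j+1}u'_j).$$
Equations (5.1) and (5.2) give
$${\rm Var}\,X(\chi)=\sum J_{jj'}J_{kk'}\,\Xi_{jk}\,\Xi_{j'k'}+o(1).\tag{5.5}$$
Indeed, adjacent edges contribute $O(\delta^2L)$. Moving the arguments of $\chi$ by $O(\delta)$ changes $\Xi$ by $O(\delta L^{1/2})$.

Let $\psi,\psi'$ be the columns with sources at triangles $v,v'$. Evaluate $\sum_w\psi'K\psi-\sum_b\psi K\psi'$ once at the sources, and once at the boundary by (2.4). This gives
$$J(u^v,u^{v'})=-\tfrac12\big(q(v)+q(v')\big)G(v,v').\tag{5.6}$$
Up to $O(\varepsilon^{1/4})+o(1)$, the variance therefore equals
$$-2\sum_{e,e'}\vartheta(e)\vartheta(e')\,\chi_e\chi_{e'}\,G(b,b')\,G(w,w').\tag{5.7}$$

Now Theorem 2 applies. After averaging the periodic phases, $G(b,b')G(w,w')$ becomes $\frac12\delta^2{\rm Re}(t_e\bar t_{e'}S_\Omega^2)$. The function $-\pi S_\Omega^2$ is the kernel of the Bergman projection $\Pi$ of $\Omega$. Each lattice cell has area $\sqrt3\delta^2/2$, and over its three edges $\sum\chi_et_e=-i\sqrt3\,\delta\,\bar\partial\chi+o(\delta)$. Thus (5.7) tends to $(4/\pi)\|\Pi(\vartheta\,\partial\chi)\|^2$.

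Let $\chi^H$ be the harmonic extension of $\chi|_{\partial\Omega}$. Since $\chi-\chi^H\in H_0^1(\Omega)$, we have $\Pi\partial\chi=\partial\chi^H$. Letting $\varepsilon\to0$, we obtain
$${\rm Var}\,X(\chi)\to\frac1\pi\int_\Omega|\nabla\chi^H|^2=2\sum_k|k||\hat\chi_k|^2 .\tag{5.8}$$

The second derivative of $\log\mathbb Ee^{\tau X(\chi)}$ is the variance for the weights $y_je^{\tau q_j\chi(e_j)}$. For small real $\tau$ these lie in $[\Lambda_0^{-1},\Lambda_0]$. The second derivative is therefore uniformly bounded and has the limit (5.8). Integrating twice proves Theorem 1.

### 5.2 Gaps and Heights

We prove Theorem 3 for free tilings, uniformly in the weights.

Expand the real parts in Theorem 2, representing a triangle $v$ by $\eta_vv^++\bar\eta_vv^-$. Absorb the factors $\Theta^{\pm1}$ and $\sqrt{\delta\varphi'/2}$ into $v^+$, and their conjugates into $v^-$. With $Z=\varphi(v)$, rename the symbols as
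$$b^+=\alpha(Z),\qquad w^+=\alpha^*(Z),\qquad iw^-=\alpha(\bar Z),\qquad ib^-=\alpha^*(\bar Z).$$
At distinct points, (1.6) and (1.7) say that the only nonzero limiting pairing is
$$\langle\alpha(Z),\alpha^*(Z')\rangle=\frac\kappa{Z-Z'},\qquad Z,Z'\in\mathbb C\setminus\mathbb R .\tag{5.9}$$

A gap is a multiple of $\alpha(Z_i)\alpha^*(\bar Z_i)$, where $Z_i=\varphi(z_i)$ if $q_i=1$ and $Z_i=\overline{\varphi(z_i)}$ if $q_i=-1$. So (2.3) becomes a multiple of the Cauchy determinant $\det[1/(Z_i-\bar Z_j)]$. Its ratio to the product of its diagonal entries is $\prod_{i<j}|Z_i-Z_j|^2/|Z_i-\bar Z_j|^2$. Together with (4.8), this proves (1.8).

For the height, write $f$ as the divergence of a smooth vector field compactly supported in $\Omega$. Integration by parts gives
$$\int(h-\mathbb Eh)f=\sum_ec_e(1_e-\mathbb E1_e).$$
For each direction of edge, $c_e/\delta$ converges uniformly to a continuous function of compact support.

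The $k$-th cumulant, $k\ge2$, is a sum over the partitions of $\{1,\dots,k\}$. A partition into $n$ blocks, of sizes $k_i$, contributes
$$\sum_{e_1,\dots,e_n}\ \prod_ic_{e_i}^{k_i}\ \rho_n(e_1,\dots,e_n),$$
where $\rho_n$ is the connected part of the Pfaffian. In lattice units, $|\rho_n|$ is at most a constant times a sum of cyclic products $\prod_i(1+|e_i-e_{i+1}|)^{-1}$. The sum of such a product over the edges is $O(\delta^{-n})$ for $n\ge3$, and $O(\delta^{-2}|\log\delta|)$ for $n\le2$.

For $k\ge3$, only $n=k$ survives. The cyclic singularity is integrable, so we may take the limit at distinct points. Averaging the phases replaces each edge by a combination of $\alpha(Z)\alpha^*(Z)$ and $\alpha(\bar Z)\alpha^*(\bar Z)$. Every resulting term contains the sum of $\prod_i(Z_i-Z_{\pi(i)})^{-1}$ over all $k$-cycles $\pi$. This sum vanishes for $k\ge3$ [21].

For $k=2$ we compare with the whole plane measure, whose kernel is $G^0$. Its limiting variance is $\iint ff\mathcal N^0$, with $\mathcal N^0=-(2\pi^2)^{-1}\log|z-z'|$ [22]. The two edge covariances differ by $O(\delta/(1+|e-e'|))$, so a small neighbourhood of the diagonal is negligible. By (5.9), the averaged difference elsewhere is asymptotic to $\delta^2\partial_{t_e}\partial_{t_{e'}}(\mathcal N-\mathcal N^0)$. The limiting variance is therefore $\iint ff\mathcal N$. This proves (ii), with convergence of all moments.

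### 5.3 The Case of a Thick Boundary

Consider the general model on $\hat D$. Condition on the set $\xi$ of rhombi lying entirely outside $D$. Each outer triangle is adjacent to at most one triangle of $D$. Thus a boundary triangle $v$ which is not matched inside $D$ has the effective weight
$$y(v)+\sum_{v^*}y(v^*)^{-1}\in[\Lambda^{-1},3\Lambda],$$
where the sum runs over its neighbours in $\hat D\setminus D$ not covered by $\xi$. The conditional law is therefore that of a free tiling, with $\Lambda$ replaced by $3\Lambda$.

Theorem 2 and §5.2 apply uniformly in $\xi$, with a random function $\Theta_{\delta,\xi}$. The gap correlations of the general model are the expectations of the conditional ones. Along a subsequence, $|\Theta_{\delta,\xi}|$ converges in law to some $|\Theta|$, where $\log|\Theta|$ is harmonic and uniformly bounded. We show that this limit is not random.

For distinct black triangles $b,b'\notin V$, the Heilmann–Lieb identity [19] expresses
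$$Z(V\cup b)Z(V\cup b')-Z(V)Z(V\cup b\cup b')$$
as a sum of squares over the paths from $b$ to $b'$, each with sign $(-1)^{\rm length}$. All these lengths are even, so the expression is nonnegative. We iterate this inequality, first with all activities positive and then passing to the limit. It gives $m(z,z')\le m(z)m(z')$ for two black gaps. Hence
$$\mathbb E\big[|\Theta(z)|^2|\Theta(z')|^2\big]\left|\frac{\varphi(z)-\varphi(z')}{\varphi(z)-\overline{\varphi(z')}}\right|^2\le\mathbb E|\Theta(z)|^2\ \mathbb E|\Theta(z')|^2 .\tag{5.10}$$

Pass to the unit disc, and let $\lambda$ be the radial boundary value of $|\Theta|^2$. As $z$ and $z'$ approach distinct boundary points, the pair factor tends to one. So ${\rm Cov}(\lambda(x),\lambda(x'))\le0$ for almost every pair $x,x'$. The integral of $\lambda$ over any arc then has variance zero. Thus $\lambda$ is not random. Neither is $\log|\Theta|$, the Poisson integral of $\frac12\log\lambda$. This proves (i).

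Finally, (1.6) gives
$$\mathbb P(1_e=1\mid\xi)=\tfrac13+\delta\,{\rm Re}\big(\kappa t_e\,\Theta_{\delta,\xi}'/\Theta_{\delta,\xi}\big)+o(\delta).$$
The logarithmic derivative is locally bounded and depends continuously on $|\Theta_{\delta,\xi}|$. So the variance of $\mathbb E[\int hf\mid\xi]$ tends to zero. Statement (ii) now follows from its conditional form, and Theorem 3 is proved.

Three questions are left open. We have not proved Theorem 1 for large $\Lambda$, since §4.2 gives no $\ell^2$ bound on the boundary itself. We have not determined the correlations of end points at lattice distances on a curved boundary. Nor have we treated the fixed starting points of [2], for which the local density of walkers varies across the region.
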